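\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}

\title{Stable Algebraic Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic subspace clustering recovers a union of subspaces of arbitrary dimensions from noiseless points in general position. Its guarantees have not extended to noisy data, because the number of vanishing polynomials cannot be read reliably from a perturbed Veronese matrix. In this paper we give algebraic algorithms that are provably stable for every subspace arrangement. The number and the dimensions of the subspaces are unknown, and hyperplanes and non-transversal intersections are allowed. The geometry of the arrangement enters only through a number $\theta$ that measures how far each subspace is from being contained in another. Our first algorithm is deterministic. For finite data in general position, it tolerates adversarial noise up to $\theta$ divided by a polynomial in the ambient dimension, the number of subspaces and the condition numbers of the individual clusters. Our second algorithm works with random samples and reduces the dependence on the ambient dimension to a polylogarithm. For Gaussian perturbations of arbitrary light-tailed distributions on the subspaces, its noise threshold is optimal up to a factor that is polylogarithmic in the dimension and polynomial in the other parameters, and its error is minimax optimal up to an absolute constant. Both algorithms use polynomials of the same degree as the noiseless theory. They replace the null space of the Veronese matrix by a semidefinite program that compares values with derivatives at each data point separately.
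\end{abstract}

\noindent\textbf{Key words.} Algebraic Subspace Clustering, Subspace Arrangements, Filtrations, Stability, Markov Inequalities, Semidefinite Programming

\smallskip
\noindent\textbf{AMS subject classifications.} 13P25, 14N20, 62H30, 68T10, 90C22

\section{Introduction}
In subspace clustering one observes points near a union $S_1\cup\dots\cup S_n$ of linear subspaces of $\R^D$, and one wants to know $n$, the subspaces and the membership of the points. We study this problem when the observations are noisy, the subspaces have any dimensions and relative position, and the points follow no prescribed distribution inside the subspaces.

\subsection{Existing work}
Algebraic Subspace Clustering (ASC), also called Generalized Principal Component Analysis \cite{VMS,MYDF}, obtains normal vectors to the subspaces by differentiating polynomials that vanish on the data. Tsakiris and Vidal \cite{TV} introduced a filtrated version, FASC, and proved it correct for noiseless points in general position in a transversal arrangement. They also proposed a variant for noisy data, which they evaluated experimentally. For Gaussian noise, vanishing polynomials can be estimated consistently by debiasing moments \cite{UM,GMSS}. Chandra et al.\ \cite{CGKMS} prove a perturbation bound for a related algebraic method. It requires the Veronese spans of the clusters to form a direct sum, which for points in general position excludes intersecting subspaces, and it depends on singular values attached to the whole arrangement.

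Sparse subspace clustering has noise guarantees \cite{WX,SEC} under incoherence or affinity conditions that fail for subspaces of small codimension. Mixtures of hyperplanes can be learned when the data are standard Gaussian on each hyperplane \cite{CLS,DK}, with a better dependence on $n$ than that of ASC. Sum-of-squares algorithms \cite{BK,IK} allow any dimensions and even a majority of outliers. For accurate recovery they need a low-degree certificate of anti-concentration, whose degree enters the exponent of the running time. The extension to product distributions and $\ell_p$ balls in \cite{BKRTV} takes quasi-polynomial time already for two clusters.

\subsection{Motivation}
The goal set in \cite[Section 2.7]{TV} is an algorithm that keeps the generality of ASC and is robust to noise. What has been missing is a theorem. Some assumption on the points is needed, since fitting two hyperplanes to arbitrary noiseless data contains an NP-hard problem \cite{YCS}. We show that a quantitative form of the assumption ASC already makes, general position, is enough.

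\subsection{Paper contributions}
Let $m\ge n$ be a known bound, and let $\theta$ be the separation defined in \eqref{eq:theta} below. We attach to each cluster a condition number $\kappa$ (Definition \ref{def:gp}). It does not change when the cluster is rotated, so it carries no information about the relative position of the subspaces.

Our first result (Theorem \ref{thm:det}) concerns a finite set in the unit ball whose points are moved by an adversary by at most $\sigma$. If
\[
\sigma\le \frac{\theta}{C\kappa^3m^2\sqrt D},
\]
a deterministic algorithm finds $n$, all the dimensions, and every subspace with error at most $2\kappa\sigma$. It solves polynomially many semidefinite programs, of size polynomial in that of the Veronese matrix. No transversality, incoherence or spectral gap is assumed.

Our second result (Theorem \ref{thm:rand}) concerns random samples from clusters of weight at least $\alpha$. Now $\sigma$ bounds the noise \emph{in each direction}, so the noise vector may have norm of order $\sigma\sqrt D$ and be much longer than the signal. If
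\[
\sigma\le\frac{\theta}{\mathrm{poly}(\kappa,m,1/\alpha,\log D)},
\]
then $(\kappa D/\alpha)^{O(m)}$ samples and operations recover the arrangement. If arbitrary light-tailed data are perturbed inside their subspaces by Gaussians of variance $\rho^2$, then $\kappa=O(\sqrt m/(\alpha\rho))$ and the error is $O(\sigma/\rho)$. No estimator has a smaller order of error, and none can determine $n$ at $\sigma=\rho\theta$ (Proposition \ref{prop:lower}). The theorem also covers all nondegenerate log-concave clusters, with $\kappa$ polynomial in the dimension. The exponent of the running time does not depend on $\kappa$, $\alpha$ or the accuracy.

To our knowledge these are the first noise guarantees that hold for every arrangement and for data restricted only by general position and tail bounds, at a cost polynomial in $D$ for fixed $m$.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $P_S$ for the orthogonal projection onto $S$. We put $P_i=P_{S_i}$ and $d_i=\dim S_i$, and assume $1\le d_i\le D-1$. Define
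\begin{equation}\label{eq:theta}
\gap(S,S')=\max_{u\perp S',\,|u|=1}|P_Su|,\qquad \theta=\min_{i\ne j}\gap(S_i,S_j),
\end{equation}
with $\theta=1$ if $n=1$. The gap vanishes exactly when $S\subset S'$, and it satisfies the triangle inequality. For equal dimensions it is $\|P_S-P_{S'}\|$, the sine of the \emph{largest} principal angle. A \emph{slab of half-width $r$} in $S$ is a set $\{x\in S:|v^\top x-t|\le r\}$, with $v\in S$ a unit vector and $t\in\R$. Polynomials need not be homogeneous. The letter $C$ denotes absolute constants. We work in exact real arithmetic, and treat eigendecomposition and semidefinite feasibility as subroutines whose number and size we bound.

\subsection{Paper organization}
Section \ref{sec:review} reviews ASC and its difficulties with noise, and section \ref{sec:overview} explains our approach. Section \ref{sec:theory} proves the deterministic theorem and section \ref{sec:free} the statistical one. The appendices contain the sampling estimates and the bounds on $\kappa$.

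\section{Review of Algebraic Subspace Clustering}\label{sec:review}

\subsection{Gradients and filtrations}
A product of $n$ linear forms, one vanishing on each $S_i$, vanishes on the arrangement. The gradient of any vanishing polynomial at a point of $S_i$ is orthogonal to $S_i$. Classical ASC computes all vanishing forms of degree $m$ as the null space of the Veronese matrix, whose rows list the monomials of the data points, and then differentiates them. FASC uses one form at a time. It intersects the data with the hyperplane normal to the gradient, continues inside that hyperplane, and stops when the current ambient space carries no vanishing form.

\subsection{The challenge}
A small perturbation can hide the null space even when it is far smaller than the separation.

\begin{eg}\label{eg:gap}
Fix $n\ge3$. In $\R^2$ take the line $x_1=0$ and the lines $x_2=k\vartheta x_1$ for $1\le k<n$, so that $\theta$ has order $\vartheta$. Both $x_1x_2^{n-1}$ and $x_1^2x_2^{n-2}$ are $O(\theta^{n-2})$ on unit vectors of the arrangement. Hence the smallest nonzero singular value of the normalized Veronese matrix is $O(\theta^{n-2})$. Noise changes this matrix by order $\sigma$, so a perturbation bound for its null space requires $\sigma\ll\theta^{n-2}$.
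\end{eg}

Filtrations avoid the null space but meet other obstacles. Errors may multiply over as many as $D$ steps. Approximate intersections leave thin remnants of other clusters, the ghost subspaces of \cite{TV}. Finally, a least-squares polynomial may be accurate on one cluster and uninformative on another.

\section{Stable Algebraic Subspace Clustering -- Overview}\label{sec:overview}
We call a polynomial nearly vanishing at a point if its value there is small compared with its derivatives \emph{at the same point}. Such ratios are the approximate distances of Sampson and Taubin \cite{Sampson,Taubin}, and they were used to fit arrangements in \cite{MYDF}. We impose the condition at every data point separately. For a family of polynomials, represented by its Gram matrix, the constraints are convex, and products of normal forms satisfy them. Since each constraint is homogeneous, it does not matter that the family is much smaller on some clusters than on others. This removes the power of $\theta$ in Example \ref{eg:gap}.

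General position gives an inequality in the opposite direction: on a cluster, derivatives \emph{along its subspace} are controlled by values. So the large derivatives must be nearly normal to the subspace. This holds for every feasible family, whether or not it is close to the vanishing ideal.

We then find the subspaces in order of decreasing dimension. A candidate is accepted if no polynomial on it nearly vanishes on the nearby data, which is the termination rule of FASC.

\begin{eg}
Take a plane and two lines in $\R^3$, the running example of \cite{TV}. In dimension two, some point of the plane proposes that plane. A point of a line may propose the plane spanned by the two lines. The data near this second plane lie near three lines, one of them a ghost, so a cubic nearly vanishes on them and the candidate is rejected. We then remove the points near the true plane and ask for two independent normal directions at each remaining point. This yields the lines.
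\end{eg}

Earlier estimates only select the points that enter later programs. They do not change the tolerance of those programs, so errors do not accumulate.

\section{Stable Algebraic Subspace Clustering -- Theory}\label{sec:theory}

\subsection{Quantitative general position}

\begin{definition}\label{def:gp}
Let $\kappa\ge1$. A random vector $x$ in a subspace $S$, with finite moments of order $2m$, is in \emph{$\kappa$-general position} with respect to degree $m$ if
\begin{equation}\label{eq:gp}
\E\big[p(x)^2+|P_S\nabla p(x)|^2\big]\le\kappa^2\,\E\big[p(x)^2\one_{x\notin Z}\big]
\end{equation}
for every polynomial $p$ of degree at most $m$ and every union $Z$ of at most $m$ slabs of half-width $1/\kappa$ in $S$. A finite set is in $\kappa$-general position if the uniform distribution on it is.
\end{definition}

This is an inequality of Markov--Bernstein type. It quantifies the algebraic notion of general position.

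\begin{proposition}\label{prop:finite}
Suppose that $x$ has finite moments of order $2m$ and that no nonzero polynomial on $S$ of degree at most $2m$ vanishes almost surely at $x$. Then \eqref{eq:gp} holds for some finite $\kappa$.
\end{proposition}

\begin{proof}
By finite dimensionality, the hypothesis remains true after conditioning on a sufficiently large ball. Normalize the coefficient vector of $p|_S$ to length one. Write the slabs that meet the ball as $|\ell_k|\le1/\kappa$, with $\ell_k$ affine and of unit gradient. Then $h=p\prod_k\ell_k$ ranges in a compact set of nonzero polynomials, independent of $\kappa$. So the integral of $h^2$ over the ball is bounded below. On the ball, $h=O(1/\kappa)$ inside $Z$ and $h=O(|p|)$ outside $Z$. Hence $\E[p^2\one_{x\notin Z}]$ is bounded below for large $\kappa$, while the left side of \eqref{eq:gp} is bounded above.
\end{proof}

\begin{remark}
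Suppose that $X=\bigcup_iX_i$, with $X_i\subset S_i$, is in general position with respect to degree $3m$ in the homogeneous sense of \cite{TV}. Then no nonzero form on $S_i$ of degree at most $2m$ vanishes on $X_i$. Otherwise we could multiply it by normal forms of the other subspaces and obtain a form vanishing on $X$ but not on $S_i$. After replacing each point by $2m+1$ distinct multiples with factors in $(0,1]$, Proposition \ref{prop:finite} applies to every cluster. This replacement can be made on noisy points and does not increase the noise.
\end{remark}

\subsection{Nearly vanishing polynomials}
Fix a scale $\tau>0$. For $y\in\R^D$ define a Hilbert norm on the polynomials of degree at most $m$ by
\[
\|p\|_y^2=\sum_{r=0}^m\tau^{2r}|\nabla^rp(y)|^2,
\]
where $\nabla^rp$ is the tensor of all $r$-th partial derivatives. Put $\|\nabla_Sp\|_y^2=\sum_k\|\partial_{v_k}p\|_y^2$, where $(v_k)$ is an orthonormal basis of $S$. From the definition, $\|\partial_fp\|_y\le(|f|/\tau)\|p\|_y$. Since $p(\cdot+f)=\exp(\partial_f)p$, we get
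\begin{equation}\label{eq:shift}
\|p\|_{y+f}\le e\,\|p\|_y\qquad\text{whenever }|f|\le\tau.
\end{equation}

Let $V$ be a subspace, and fix a basis of the polynomials of degree at most $m$ that depend only on $P_Vy$. A matrix $M\succeq0$ indexed by this basis is a sum of outer products of the coefficient vectors of some polynomials $p_k$. Define a number $F(y)$ and a symmetric matrix $\Gamma(y)$ by
\[
F(y)=\sum_k\|p_k\|_y^2,\qquad u^\top\Gamma(y)u=\sum_k\|\partial_up_k\|_y^2 .
\]
Both are linear in $M$. The range of $\Gamma(y)$ lies in $V$, and $F(y)>0$ if $M\ne0$.

\begin{definition}
For a finite set $T$ and an integer $c\ge1$, the semidefinite program $\Fit(T,V,c,\tau)$ asks for $M\succeq0$ with $\tr M=1$, and for symmetric matrices $Q_y$, $y\in T$, such that
\[
0\preceq Q_y\preceq F(y)I,\qquad \tr Q_y=c\,F(y),\qquad Q_y\preceq120\,m^2c\,\tau^2\,\Gamma(y).
\]
\end{definition}

The first two constraints place $Q_y/F(y)$ in the convex hull of the rank-$c$ projections, a standard relaxation \cite{OW}. The third says that the family has large derivatives in those $c$ directions.

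\begin{lemma}[Feasibility]\label{lem:feas}
Let $U_1,\dots,U_k$, with $k\le m$, be $c$-dimensional subspaces of $V$. If every $y\in T$ satisfies $|P_{U_j}y|\le\tau$ for some $j$, then $\Fit(T,V,c,\tau)$ is feasible.
\end{lemma}

\begin{proof}
Let $p(y)=\prod_jg_j^\top y$, where the $g_j$ are independent standard Gaussian vectors in $U_j$. Let $M\ne0$ be the second moment matrix of the coefficients of $p$. The constraints at the points are homogeneous, so we may normalize the trace at the end.

Fix $y$ and $j$ with $|P_{U_j}y|\le\tau$, and a unit vector $u\in U_j$. Put $x=y-P_{U_j}y$ and write $p=(g_j^\top\cdot)\,q$. Choose orthonormal coordinates centered at $x$, with the first axis along $u$ and the first $c$ axes along $U_j$. Divide them by $\tau$ and call them $t$. The monomials $t^\beta$ are orthogonal for $\|\cdot\|_x$, with $\|t^\beta\|_x^2=|\beta|!\,\beta!$, where $|\beta|$ is the degree. Therefore
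\[
\|t_lt^\beta\|_x^2=(|\beta|+1)(\beta_l+1)\|t^\beta\|_x^2,\qquad \partial_{t_1}(t_1t^\beta)=(\beta_1+1)t^\beta .
\]
Since $x\perp U_j$ and $\deg q\le m-1$, averaging over $g_j$ gives
\begin{align*}
F(x)&=\tau^2\sum_{l\le c}\E\|t_lq\|_x^2\le m(c+m)\tau^2\,\E\|q\|_x^2,\\
u^\top\Gamma(x)u&\ge\E\|\partial_{t_1}(t_1q)\|_x^2\ge\E\|q\|_x^2 .
\end{align*}
By \eqref{eq:shift}, $F(y)\le e^4m(c+m)\tau^2\,u^\top\Gamma(y)u$ for every unit $u\in U_j$. As $e^4m(c+m)\le120m^2c$, the $c$ largest eigenvalues of $120m^2c\tau^2\Gamma(y)$ are at least $F(y)$. Take for $Q_y$ the projection onto the corresponding eigenvectors, multiplied by $F(y)$.
\end{proof}

\subsection{Extracting normal directions}
Call a nonempty finite set $T'$ a \emph{$K$-witness for $S$ at scale $\tau$} if
\[
\sum_{y\in T'}\|\nabla_Sp\|_y^2\le K^2\sum_{y\in T'}\|p\|_y^2
\]
for all $p$ of degree at most $m$.

\begin{lemma}[Soundness]\label{lem:sound}
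Suppose that $T$ contains a $K$-witness for $S$ at scale $\tau$, and put $\eta=11m\sqrt c\,K\tau$. For every solution of $\Fit(T,V,c,\tau)$ there is $y\in T$ with the following properties.
\begin{enumerate}
\item[(i)] If $c=1$, every orthonormal eigenbasis of $Q_y$ contains a vector $b\in V$ with positive eigenvalue and $|P_Sb|\le\eta$.
\item[(ii)] If $\dim S=D-c$, the span $W_y$ of eigenvectors for the $D-c$ smallest eigenvalues of $Q_y$ satisfies $\gap(S,W_y)\le\sqrt2\,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Pi_y=Q_y/F(y)$. Summing over the witness $T'$,
\[
\sum_{y\in T'}F(y)\tr(P_S\Pi_y)\le120m^2c\tau^2\sum_{y\in T'}\sum_k\|\nabla_Sp_k\|_y^2\le\eta^2\sum_{y\in T'}F(y).
\]
So $\tr(P_S\Pi_y)\le\eta^2$ for some $y$. If $c=1$, this trace is a convex combination of the numbers $|P_Sb|^2$ over the eigenvectors with positive eigenvalue, and these lie in $V$. This proves (i).

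For (ii) we may assume $\eta^2\le1/2$. We have $\tr(P_{S^\perp}\Pi_y)\ge c-\eta^2$, so the $c$ largest eigenvalues of $\Pi_y$ sum to at least $c-\eta^2$. None exceeds one, hence each is at least $1/2$. Thus $I-P_{W_y}\preceq2\Pi_y$, and $\tr(P_S(I-P_{W_y}))\le2\eta^2$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $X\subset S$ be a finite set in $\kappa$-general position, and let $Z$ be as in Definition \ref{def:gp}. If each point of $X\setminus Z$ is moved by at most $\tau$, the result is an $8\kappa$-witness for $S$ at scale $\tau$.
\end{lemma}

\begin{proof}
Taking $p=1$ shows that $X\setminus Z$ is nonempty. Applying \eqref{eq:gp} to every entry of $\tau^r\nabla^rp$ and summing gives $\sum_X\|\nabla_Sp\|_x^2\le\kappa^2\sum_{X\setminus Z}\|p\|_x^2$. Now use \eqref{eq:shift} on both sides, and $e^2<8$.
\end{proof}

\subsection{Rejecting ghosts}
Points of $S$ that lie near a different subspace $W$ of the same dimension also lie near a hyperplane of $W$. The next lemma supplies its normal.

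\begin{lemma}\label{lem:ghost}
Let $\dim W=\dim S$ and $P_Su\ne0$. There are a unit vector $b\in W$ and a scalar $s$ with $|s|\le1/|P_Su|$ such that $b-su\perp S$.
\end{lemma}

\begin{proof}
The space $S\cap u^\perp$ has dimension $\dim W-1$, so some unit $b\in W$ is orthogonal to it. Then $P_Sb=sP_Su$ for some $s$, and $|P_Sb|\le1$.
\end{proof}

\subsection{The deterministic algorithm}
Data sets are counted with multiplicity. In this subsection put
\[
\eps_1=125\,\kappa m\sqrt D\,\sigma,\qquad \tau_1=\frac1{200\,\kappa m},\qquad \eps=\frac{4\eps_1}{\tau_1}=10^5\kappa^2m^2\sqrt D\,\sigma .
\]

\begin{algo}\label{alg:det}
The input is $(Y,m,\kappa,\sigma)$. Start with $\LL=\emptyset$. For $d=D-1,\dots,1$ do the following.
\begin{enumerate}
\item Let $T$ be the set of points of $Y$ at distance more than $2\eps$ from every member of $\LL$.
\item Solve $\Fit(T,\R^D,D-d,\sigma)$. The candidates are the spaces $W_y$, $y\in T$, of Lemma \ref{lem:sound}(ii).
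\item For a candidate $W$ let $T_W=\{y\in T:\dist(y,W)\le2\eps_1\}$. Accept $W$ if $\Fit(T_W,W,1,\tau_1)$ is infeasible.
\item Add to $\LL$ a maximal family of accepted candidates with pairwise gaps greater than $2\eps$.
\end{enumerate}
At the end, label each point that is within $2\eps$ of exactly one member of $\LL$ by that member. Replace each member by the least-squares subspace of the same dimension for the points that carry its label.
\end{algo}

\begin{theorem}[Correctness of Algorithm \ref{alg:det}]\label{thm:det}
Let $S_1,\dots,S_n$, with $n\le m$, be any subspaces with separation $\theta>0$. Let $X_i\subset S_i$ be finite subsets of the unit ball, each in $\kappa$-general position with respect to degree $m$. Let $Y$ be obtained by moving each of their $N$ points by at most $\sigma$, where
\[
0<\sigma\le\frac{\theta}{5\cdot10^5\,\kappa^3m^2\sqrt D}.
\]
Then Algorithm \ref{alg:det} returns exactly $n$ subspaces $\widetilde S_i$, and up to a permutation
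\[
\dim\widetilde S_i=d_i,\qquad\gap(S_i,\widetilde S_i)\le2\kappa\sigma .
\]
No point is labeled wrongly, and a point is unlabeled only if its original lies within $4\eps$ of a second subspace. The algorithm solves at most $D(N+1)$ semidefinite programs, of size polynomial in $N$ and $\binom{D+m}{m}$.
\end{theorem}

\begin{proof}
The hypothesis says that $\theta\ge5\kappa\eps$. We show by descending induction that, before stage $d$, the list $\LL$ consists of one subspace $\widehat S_j$ for each $j$ with $d_j>d$, with $\dim\widehat S_j=d_j$ and $\gap(S_j,\widehat S_j)\le\eps$.

For such a $j$, every point of cluster $j$ is within $\eps+\sigma\le2\eps$ of $\widehat S_j$. If a point of another cluster $i$ is within $2\eps$ of $\widehat S_j$, its original $x$ is within $4\eps$ of $S_j$. Taking a unit $u\perp S_j$ with $|P_iu|\ge\theta$, we see that $x$ lies in a fixed slab of $S_i$ of half-width $4\eps/\theta\le1/\kappa$. Thus $T$ contains no point of a cluster of dimension above $d$. By Lemma \ref{lem:witness}, every other cluster contributes to $T$ an $8\kappa$-witness at each scale $\tau\ge\sigma$.

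Choose a $(D-d)$-dimensional subspace of $S_i^\perp$ for each $i$ with $d_i\le d$. Lemma \ref{lem:feas} shows that the program of step 2 is feasible. By Lemma \ref{lem:sound}(ii), each $d$-dimensional $S_i$ is within $\eps_1$ of a candidate $W$.

Such a $W$ is accepted. Indeed, $T_W$ contains the witness for $S_i$. A solution in step 3 would give a unit $b\in W$ with $|P_ib|\le88\kappa m\tau_1<1/2$, which is impossible because $\gap(W,S_i)\le1/2$.

Next let $W$ have gap greater than $\eps$ from every $d$-dimensional $S_i$. For each such $i$ take a unit $u\perp W$ with $|P_iu|>\eps$, and take $b,s$ from Lemma \ref{lem:ghost}. The points of cluster $i$ in $T_W$ satisfy
\[
|b^\top y|\le|s||u^\top y|+|(b-su)^\top y|\le2\eps_1/\eps+(1+1/\eps)\sigma\le\tau_1 .
\]
If $d_i<d$, a unit $b\in W\cap S_i^\perp$ gives $|b^\top y|\le\sigma\le\tau_1$ on cluster $i$. By Lemma \ref{lem:feas}, $W$ is rejected. Since $\theta>4\eps$, step 4 keeps exactly one candidate for each $d$-dimensional $S_i$. This completes the induction.

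The second paragraph of the proof, applied to the final list, gives the assertions about labels. It also shows that the points labeled $i$ include all those that come from $X_i\setminus Z$, for some $Z$ as in Definition \ref{def:gp}. The least-squares cost of $\widetilde S_i$ is at most that of $S_i$, hence at most $N_i\sigma^2$, where $N_i$ is the size of $X_i$. So $\sum_{X_i\setminus Z}(u^\top x)^2\le4N_i\sigma^2$ for every unit $u\perp\widetilde S_i$. Inequality \eqref{eq:gp} for $p(x)=u^\top x$ gives $|P_iu|\le2\kappa\sigma$.
\end{proof}

\begin{remark}
If all the subspaces have the same known dimension, step 2 alone gives a list that approximates each of them within $\eps_1$, with no assumption on $\theta$. For hyperplanes the factor $\sqrt D$ is absent from this bound.
\end{remark}

\section{Filtrations at a Dimension-Free Noise Level}\label{sec:free}
Algorithm \ref{alg:det} uses distances from points to subspaces. These are uninformative when every coordinate carries noise of constant size. We now use only one-dimensional projections, and return to the principle of FASC of finding one normal at a time.

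\subsection{The model}
Let $n\le m$, $0<\alpha\le1/m$ and $0<\sigma\le1$. Samples are independent, and each has a hidden label $i$ with probability $w_i\ge\alpha$. Given the label, the sample is $y=x+z+f$, where:
\begin{enumerate}
\item[(H1)] $x\in S_i$ is in $\kappa$-general position with respect to degree $m$, and lies in any slab of half-width $1/\kappa$ with probability at most $\alpha/100$;
\item[(H2)] $z\in\R^D$ is independent of $x$, while $f$ may depend on both and satisfies $|f|\le\sigma$;
\item[(H3)] $\Pr\big(|u^\top y|>t(|P_iu|+\sigma|u|)\big)\le2e^{-t}$ for all $u\in\R^D$ and $t>0$.
\end{enumerate}
All the laws are unknown and may vary with $i$. The vector $z$ may contain most of the signal, together with noise that depends on that signal in any way. Condition (H3) says that the cluster has size $O(1)$ in each direction of $S_i$ and $O(\sigma)$ in each normal direction.

Let $\kappa_0\le\kappa$ be any number such that, in every cluster, $x$ lies in any slab of half-width $1/\kappa_0$ with probability at most $1/8$. In this section put
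\[
\Lambda=C_1m\log(\kappa D/\alpha),\qquad B=10^4\kappa\Lambda/\alpha,\qquad\eps_1=B^7\sigma,\qquad\eps=B^9\sigma,
\]
where $C_1$ is a large absolute constant. We assume throughout that $\theta\ge B^{16}\sigma$.

\subsection{Properties of the samples}
The algorithm keeps one \emph{reference sample}, and draws a fresh \emph{batch} for each semidefinite program. Let $\nu=\sum_i\nu_i$ be the empirical probability measure of the reference sample, split by labels, and let $\pi_i$ be the mass of $\nu_i$. The next two lemmas are proved in Appendix \ref{app:sampling}.

\begin{lemma}\label{lem:ref}
A sample of size $N_0=(D/\alpha)^{O(1)}$ satisfies the following with probability at least $0.999$, for all $i$, all unit $u$ and all $r\ge\sigma$.
\begin{enumerate}
\item[(R1)] $\pi_i\ge\alpha/2$.
\item[(R2)] $\int(u^\top y)^2\,d\nu_i\le17\pi_i(|P_iu|+\sigma)^2$.
\item[(R3)] The mass $\nu_i\{|u^\top y|\le r\}$ is at most $\alpha\pi_i/50$ if $|P_iu|\ge2\kappa r$, and at most $\pi_i/4$ if $|P_iu|\ge2\kappa_0r$.
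\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:batch}
Fix $i$, a scale $\tau\in[\sigma,1]$, a number $r\ge\sigma$, and at most $m$ unit vectors $b_j$ with $|P_ib_j|\ge2\kappa r$. Draw a batch of size $N$. With probability at least $1-(\kappa D/\alpha)^{Cm}/N$, its points of cluster $i$ with $|b_j^\top y|>r$ for all $j$ contain a $16\kappa$-witness for $S_i$ at scale $\tau$.
\end{lemma}

We also use, for certain vectors $u$ determined before a batch is drawn, that
\begin{equation}\label{eq:tail}
|u^\top y|\le\Lambda(|P_iu|+\sigma|u|)\quad\text{for every $i$ and every point $y$ of cluster $i$ in the batch.}
\end{equation}
In the next three subsections we assume that (R1)--(R3) hold and that all uses of Lemma \ref{lem:batch} and \eqref{eq:tail} succeed. The probability of this is bounded in the proof of Theorem \ref{thm:rand}.

\subsection{Soft intersections}
A state of the filtration is a weight function $a$ on the reference sample, with values in $[0,1]$. Put $\Sigma_a=\int a\,yy^\top d\nu$. We replace intersection with a hyperplane $b^\perp$ by the operation $\Filter(a,b,R)$: while $b^\top\Sigma_ab>R^2$, set
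\[
a(y)\leftarrow a(y)\Big(1-\frac{(b^\top y)^2}{h}\Big),\qquad h=\max_{a(y)>0}(b^\top y)^2 .
\]
Each pass sets at least one more weight to zero. This is the filter of robust mean estimation \cite{DKKLMS,SCV}, and its use in a branching search follows the idea of \cite{DKS}.

We say that $a$ \emph{retains} cluster $i$ if $\int(1-a)\,d\nu_i\le\frac\alpha4\int(1-a)\,d\nu$. By (R1) this implies $\int a\,d\nu_i\ge\pi_i/2$. We call cluster $i$ \emph{extinct} if $\int a\,d\nu_i\le3\alpha\pi_i/100$.

\begin{lemma}\label{lem:filter}
Let $b$ be a unit vector and $r,R\ge\sigma$.
\begin{enumerate}
\item[(i)] If $a$ retains $i$, $|P_ib|\le r$ and $R\ge17r/\sqrt\alpha$, then $\Filter(a,b,R)$ retains $i$.
\item[(ii)] If $b^\top\Sigma_ab\le R^2$ and $|P_ib|\ge BR$, then cluster $i$ is extinct. In particular it is not retained.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A pass removes total mass more than $R^2/h$. By (R2) it removes at most $68r^2/h\le\frac\alpha4R^2/h$ from cluster $i$.

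(ii) Put $t=15R/\alpha$, so that $|P_ib|\ge2\kappa t$. By (R3), Chebyshev's inequality and (R1),
$\int a\,d\nu_i\le\alpha\pi_i/50+R^2/t^2\le3\alpha\pi_i/100$.
\end{proof}

\subsection{Constructing the filtrations}\label{sec:tree}
Fix $d$. Suppose that $\LL$ consists of one subspace $\widehat S_j$ for each $j$ with $d_j>d$, of the right dimension and with $\gap(S_j,\widehat S_j)\le\eps$. We grow a tree of weight functions from the root $a\equiv1$. A node $a$ is processed as follows.
\begin{enumerate}
\item If the $(d+1)$-st largest eigenvalue of $\Sigma_a$ is at most $(B^6\sigma)^2$, output the span of the top $d$ eigenvectors as a candidate and stop.
\item For each $\widehat S_j\in\LL$ let $b_j$ maximize $b^\top\Sigma_ab$ over unit $b\perp\widehat S_j$. If one of these maxima is at most $(B^5\eps)^2$, abandon the node.
\item Let $V$ be the span of the top $d+1$ eigenvectors. Let $T$ consist of the points of a fresh batch with $|b_j^\top y|>2\Lambda\eps$ for all $j$. Solve $\Fit(T,V,1,\Lambda\sigma)$, and list the eigenvectors of the $Q_y$ with positive eigenvalue.
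\item Select listed vectors $b$ one at a time, as long as some slab $\{|b^\top y|\le B\sigma\}$ contains $\nu$-mass at least $\alpha/4$ that the slabs already selected do not cover. The \emph{tests} are the pairs $(b,B^2\sigma)$ for the selected $b$, and the pairs $(b_j,B\eps)$.
\item If some test $(b,r)$ has $\int a\,\one_{|b^\top y|>B^3r}\,d\nu\le\alpha/8$, create the single child $\Filter(a,b,B^4r)$. Otherwise \emph{branch}: create a child $\Filter(a,b,Br)$ for every test $(b,r)$.
\end{enumerate}
There are at most $4/\alpha+m\le5/\alpha$ tests. By steps 1 and 2, every test satisfies $b^\top\Sigma_ab>(B^4r)^2$, so every child has smaller support than its parent. The weights only choose $V$ and the $b_j$. The batch is not weighted, and so it stays in general position.

\begin{lemma}\label{lem:test}
At a node that reaches step 3, every $i$ with $d_i\le d$ has a test $(b,r)$ with $|P_ib|\le r$.
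\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $T$ has no point from a cluster of dimension above $d$. Every other subspace has a unit normal vector in $V$, because $\dim V=d+1$. So \eqref{eq:tail} and Lemma \ref{lem:feas} show that the program is feasible.

If $|P_ib_j|\le B\eps$ for some $j$, we are done. Otherwise Lemma \ref{lem:batch} applies with $r=2\Lambda\eps$, and Lemma \ref{lem:sound}(i) gives a listed $b$ with $|P_ib|\le176\kappa m\Lambda\sigma$. By (R2) and Chebyshev's inequality, its slab has $\nu_i$-mass at least $3\pi_i/4$. When the selection stops, the selected slabs therefore cover $\nu_i$-mass at least $3\pi_i/4-\alpha/4\ge\pi_i/4$. One of them covers at least $\alpha\pi_i/16$. By (R3), its vector $b'$ satisfies $|P_ib'|<2\kappa B\sigma\le B^2\sigma$.
\end{proof}

\begin{lemma}\label{lem:tree}
The tree has at most $(5/\alpha)^m$ leaves and depth at most $N_0$. Every $d$-dimensional $S_i$ has gap at most $\eps_1$ from some candidate.
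\end{lemma}

\begin{proof}
The depth bound holds because supports shrink. Consider a branching node and any of its tests $(b,r)$. The weighted mass of $\{|b^\top y|>B^3r\}$ exceeds $\alpha/8$. By (R2), the clusters with $|P_jb|<B^2r$ contribute at most $68/B^2\le\alpha/20$ to it. The extinct clusters contribute at most $3\alpha/100$. Hence some cluster with $|P_jb|\ge B^2r$ is not yet extinct, and by Lemma \ref{lem:filter}(ii) it is extinct in the child. Extinction is permanent, so a path contains at most $n$ branching nodes. This bounds the number of leaves.

Now let $d_i=d$. The root retains $i$. Let $a$ be any node that retains $i$. It is not abandoned, since otherwise Lemma \ref{lem:filter}(ii) would give $\gap(S_i,\widehat S_j)\le B^6\eps<\theta-\eps$. If it branches, Lemmas \ref{lem:test} and \ref{lem:filter}(i) give a child that retains $i$. If it has a single child, with test $(b,r)$, then
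\[
\nu_i\{|b^\top y|\le B^3r\}\ge\pi_i/2-\alpha/8\ge\pi_i/4 .
\]
So $|P_ib|<2\kappa B^3r$ by (R3), and the child retains $i$ by Lemma \ref{lem:filter}(i). Thus some node that retains $i$ stops in step 1. Lemma \ref{lem:filter}(ii), applied to the unit vectors orthogonal to its candidate $W$, gives $\gap(S_i,W)\le B^7\sigma$.
\end{proof}

\subsection{Deciding which candidates to keep}\label{sec:validate}
Let $W$ be a candidate. For each $\widehat S_j\in\LL$ let $b_j$ maximize $|P_Wb|$ over unit $b\perp\widehat S_j$. For each candidate $W'$ let $u_{W'}$ maximize $|P_{W'}u|$ over unit $u\perp W$. Let $T_W$ consist of the points of a fresh batch such that
\[
|b_j^\top y|>2\Lambda\eps\ \text{ for all }j,\qquad|u_{W'}^\top y|\le2\Lambda\eps_1\ \text{ for all }W' .
\]
We accept $W$ if $\Fit(T_W,W,1,1/B)$ is infeasible.

\begin{lemma}\label{lem:validate}
A candidate within $\eps_1$ of a $d$-dimensional $S_i$ is accepted. A candidate with gap greater than $\eps$ from every $d$-dimensional $S_i$ is rejected.
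\end{lemma}

\begin{proof}
In the first case, \eqref{eq:tail} shows that all points of cluster $i$ satisfy the conditions on the $u_{W'}$. Moreover $|P_ib_j|\ge\theta-\eps-2\eps_1\ge4\kappa\Lambda\eps$. By Lemma \ref{lem:batch}, $T_W$ contains a $16\kappa$-witness for $S_i$. A solution of the program would give a unit $b\in W$ with $|P_ib|\le176\kappa m/B<1/2$, which is impossible.

In the second case we verify the hypothesis of Lemma \ref{lem:feas}. By \eqref{eq:tail}, clusters of dimension above $d$ do not meet $T_W$. If $d_i<d$, a unit $b\in W\cap S_i^\perp$ gives $|b^\top y|\le\Lambda\sigma\le1/B$. If $d_i=d$, Lemma \ref{lem:tree} provides a candidate $W'$ within $\eps_1$ of $S_i$, and $u=u_{W'}$ has $|P_iu|\ge\eps-2\eps_1\ge\eps/2$. Take $b,s$ from Lemma \ref{lem:ghost}. By \eqref{eq:tail} for $b-su$, the points of cluster $i$ in $T_W$ satisfy
\[
|b^\top y|\le4\Lambda\eps_1/\eps+\Lambda\sigma(1+2/\eps)\le7\Lambda/B^2\le1/B .\qedhere
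\]
\end{proof}

\subsection{The filtrated algorithm}

\begin{algo}\label{alg:rand}
The input is $(m,\alpha,\kappa,\sigma)$ and access to samples. Draw the reference sample and set $\LL=\emptyset$. For $d=D-1,\dots,1$, compute the candidates of section \ref{sec:tree} and test them as in section \ref{sec:validate}. Add to $\LL$ a maximal family of accepted candidates with pairwise gaps greater than $2\eps$.

At the end, for distinct $\widehat S_i,\widehat S_j\in\LL$, let $b_{ij}$ maximize $|P_{\widehat S_i}b|$ over unit $b\perp\widehat S_j$. Label a point $y$ by $i$ if $i$ is the only index with $|b_{ij}^\top y|>2\Lambda\eps$ for all $j\ne i$. Label $N_0$ fresh points. Return for each $i$ the span $\widetilde S_i$ of the top $\dim\widehat S_i$ eigenvectors of the second moment matrix of the points labeled $i$.
\end{algo}

\begin{theorem}[Correctness of Algorithm \ref{alg:rand}]\label{thm:rand}
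Let $S_1,\dots,S_n$ be any subspaces with separation $\theta>0$. Assume (H1)--(H3), and
\[
\sigma\le\theta\Big(\frac{C\kappa m}{\alpha}\log\frac{\kappa D}{\alpha}\Big)^{-16}.
\]
With probability at least $0.99$, Algorithm \ref{alg:rand} returns exactly $n$ subspaces, and up to a permutation
\[
\dim\widetilde S_i=d_i,\qquad\gap(S_i,\widetilde S_i)\le20\,\kappa_0\sigma .
\]
On the same event, its rule labels a new point correctly with probability at least $1-m\alpha/50$. The numbers of samples, operations and semidefinite programs, and the sizes of these programs, are $(\kappa D/\alpha)^{O(m)}$.
\end{theorem}

\begin{proof}
Suppose first that all the sampling events hold. Lemmas \ref{lem:tree} and \ref{lem:validate}, together with $\theta>4\eps$, show that the assumption on $\LL$ in section \ref{sec:tree} passes from stage $d$ to stage $d-1$. So the final list has one $\widehat S_i$ for each $i$, of dimension $d_i$ and with gap at most $\eps$ from $S_i$.

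It follows that $|P_jb_{ij}|\le\eps$ and $|P_ib_{ij}|\ge\theta-3\eps\ge4\kappa\Lambda\eps$. A new point of cluster $i$ fails a given inequality for the label $i$ with probability at most $\alpha/100$, by (H1) and (H2). It passes the inequalities for a given other label with probability at most $2e^{-\Lambda}\le\alpha/100$, by (H3). This proves the claim about labels.

Apply Lemma \ref{lem:ref} and \eqref{eq:tail} to the last sample. The points labeled $i$ all belong to cluster $i$, and by (R3) they form at least $98\%$ of it. Normalize their second moment matrix by the size of the cluster. By (R2) it is at most $17\sigma^2$ on $S_i^\perp$, hence also on $\widetilde S_i^\perp$ by the min-max principle. So for every unit $u\perp\widetilde S_i$, at least $81\%$ of the cluster satisfies $|u^\top y|\le10\sigma$. By (R3), $|P_iu|<20\kappa_0\sigma$.

It remains to bound the probability of a first failure. Until one occurs, Lemma \ref{lem:tree} bounds the number of batches by $J=D(N_0+2)(5/\alpha)^m+1$. For each batch we use \eqref{eq:tail} for at most $L=(5/\alpha)^m+3m^2$ vectors. These vectors, and those in Lemma \ref{lem:batch}, are determined before the batch is drawn. Choose $N=(\kappa D/\alpha)^{O(m)}$, with $N\ge N_0$, so that the at most $mJ$ uses of Lemma \ref{lem:batch} fail with total probability at most $0.001$. The numbers $J,L,N$ do not depend on $\Lambda$, so $2JLNe^{-\Lambda}\le0.001$ for large $C_1$. The two uses of Lemma \ref{lem:ref} add $0.002$.
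\end{proof}

\subsection{Examples and optimality}
The following bounds are proved in Appendix \ref{app:kappa}.

\begin{proposition}\label{prop:examples}
Let $\dim S=d$ and $0<\rho\le1$. In both of the following cases (H1) holds, and $\kappa_0=O(1/\rho)$.
\begin{enumerate}
\item[(i)] $x\sim N(0,\rho^2P_S)$, with $\kappa=C\sqrt m/(\alpha\rho)$.
\item[(ii)] $x$ is log-concave on $S$ with covariance at least $\rho^2P_S$, with $\kappa=Cm^2d^{3/2}/(\alpha\rho)$.
\end{enumerate}
\end{proposition}

Since $z$ is arbitrary, (i) covers every cluster satisfying (H3) that has been perturbed by a Gaussian inside its subspace. For constant $\rho$ and $\alpha=\Omega(1/m)$, Theorem \ref{thm:rand} then tolerates $\sigma=\theta/\mathrm{poly}(m,\log D)$ and has error $O(\sigma)$. The linear dependence on $\theta$ and the order of the error are both best possible.

\begin{proposition}\label{prop:lower}
Let $m\ge2$ and $0<\sigma\le\rho\le1/2$. Let $S,S'$ have equal dimensions and gap $\sigma/\rho$. There is one distribution that satisfies (H1)--(H3), with $x$ as in Proposition \ref{prop:examples}(i), for each of the arrangements $\{S\}$, $\{S'\}$ and $\{S,S'\}$. Hence, with any number of samples, no estimator can determine $n$ at separation $\sigma/\rho$, or guarantee an error below $\sigma/(2\rho)$, with probability greater than $1/2$.
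\end{proposition}

\begin{proof}
Let $y=\rho P_Sg+\rho P_{S'}g'$, with $g,g'$ independent standard Gaussian vectors. For $S$, take the first term as $x$, the second as $z$, and $f=0$. The standard deviation of $u^\top y$ is at most $\rho|P_Su|+\rho|P_{S'}u|\le|P_Su|+\sigma|u|$, which gives (H3). The same holds for $S'$. For $\{S,S'\}$, use each description with probability $1/2$.
\end{proof}

\section{Conclusions and Future Research}
Algebraic subspace clustering can be made stable without restricting the arrangement and without raising the degree of the polynomials. The admissible noise is linear in the separation, and the only other condition numbers are those of the individual clusters. The key step is to require near-vanishing at each point separately, which is a convex condition and needs no estimate of the number of vanishing polynomials.

Several questions remain. The cost is exponential in $m$, as it is for FASC. Our algorithms take bounds on $\kappa$ and $\sigma$ as input, and they do not handle gross outliers. We have not optimized the constants or the exponent $16$, and we make no claim about practical performance.

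\appendix

\section{Sampling Estimates}\label{app:sampling}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
(R1) follows from Chebyshev's inequality. In cluster $i$ put $\xi=P_iy+\sigma^{-1}(I-P_i)y$. By (H3), $\Pr(|u^\top\xi|>2t)\le2e^{-t}$ for unit $u$. So the second moment matrix of $\xi$ has norm at most $16$, and the entries of $\xi\xi^\top$ have bounded variance. By Chebyshev's inequality, for the stated sample size the empirical matrix has norm at most $17$. Since $u^\top y=(P_iu+\sigma(I-P_i)u)^\top\xi$, we obtain (R2).

If $|u^\top y|\le r$, then $|u^\top x+u^\top z|\le2r$. Given $z$, this places $x$ in a slab of half-width $2r/|P_iu|$. Its probability is at most $\alpha/100$ and $1/8$ in the two cases of (R3). Slabs have VC dimension $O(D)$. By the Vapnik--Chervonenkis theorem, for the stated sample size all their empirical probabilities within each cluster are accurate to $\alpha/100$. This gives (R3).
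\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
Expectations are conditional on the label $i$. Put $y^\circ=x+z$, and let $G$ be the event that $|b_j^\top y^\circ|>2r$ for all $j$. On $G$ we have $|b_j^\top y|>r$. Given $z$, the complement of $G$ is a union of at most $m$ slabs of half-width at most $1/\kappa$. Apply \eqref{eq:gp} to every entry of $\tau^k\nabla^kp(\cdot+z)$, sum, and average over $z$. This gives
\begin{equation}\label{eq:pop}
\E\big[\|p\|_{y^\circ}^2+\|\nabla_{S_i}p\|_{y^\circ}^2\big]\le\kappa^2H(p),\qquad H(p):=\E\big[\|p\|_{y^\circ}^2\one_G\big].
\end{equation}

Use the coordinates $\xi=P_iy+\tau^{-1}(I-P_i)y$ in an orthonormal basis adapted to $S_i$, and let $[p]$ be the norm of the coefficient vector of $p$ in them. Since $\tau\ge\sigma$ and $|f|\le\sigma$, the coordinates of $\xi(y^\circ)$ have exponential tails with absolute constants. Each partial derivative $\partial_\xi^\beta p$ arises from an entry of some $\tau^k\nabla^kp$ by at most $m$ differentiations along $S_i$. Iterating \eqref{eq:gp} with $Z=\emptyset$ and using \eqref{eq:pop}, we get
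\[
\E\big[\partial_\xi^\beta p(y^\circ)^2\big]\le\kappa^{2m+2}H(p).
\]
With probability at least $1/2$ we have $|\xi(y^\circ)|\le C\sqrt D$. On that event, Taylor expansion about $y^\circ$ gives $[p]^2\le(Dm)^{O(m)}\sum_\beta\partial_\xi^\beta p(y^\circ)^2$. Therefore
\begin{equation}\label{eq:coercive}
[p]^2\le(\kappa Dm)^{O(m)}H(p).
\end{equation}

Since $\tau\le1$, the matrices of the random quadratic forms $\|p\|_{y^\circ}^2\one_G$ and $\|\nabla_{S_i}p\|_{y^\circ}^2\one_G$ have entries at most $(Dm)^{O(m)}(1+|\xi(y^\circ)|)^{2m}$ in these coordinates. Their Frobenius norms thus have second moments $(Dm)^{O(m)}$. Let $T'$ be the set of points of the batch that have label $i$ and satisfy $G$. We apply Chebyshev's inequality to the two matrices, and use \eqref{eq:coercive}, $w_i\ge\alpha$ and $m\le1/\alpha$. With the stated probability, the sums of both forms over $T'$ are within $Nw_iH(p)/2$ of their means, for all $p$ at once. Then $T'$ is nonempty, and by \eqref{eq:pop}
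\[
\sum_{T'}\|\nabla_{S_i}p\|_{y^\circ}^2\le3\kappa^2\sum_{T'}\|p\|_{y^\circ}^2 .
\]
By \eqref{eq:shift}, replacing $y^\circ$ by $y$ costs a factor $e^4$, and $3e^4<16^2$.
\end{proof}

\section{Condition Numbers of Gaussian and Log-Concave Clusters}\label{app:kappa}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Write $\|\cdot\|$ for the $L^2$ norm of the law of $x$. Suppose that for all $p$ of degree at most $m$ we have $\|P_S\nabla p\|\le A\|p\|$, and that a slab of half-width $r$ carries at most a fraction $Ar$ of $\|p\|^2$, where $A\ge1$. Then (H1) holds with $\kappa=100A/\alpha$, because $m$ slabs of half-width $1/\kappa$ carry at most a fraction $m\alpha/100\le1/100$. By an affine change of variables it suffices to find $A$ for isotropic $x$ in $\R^d$ and divide it by $\rho$. The bound on $\kappa_0$ holds because a log-concave density on $\R$ with variance one is at most one \cite{LV}.

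(i) The Hermite expansion gives $\|\nabla p\|\le\sqrt m\|p\|$. For slabs, condition on the orthogonal coordinates. We are left with a univariate polynomial $h(t)$ and the Gaussian density $\varphi$. Since $\|th\|\le2\sqrt{m+1}\|h\|$,
\[
\sup h^2\varphi\le\frac12\int|2hh'-th^2|\,\varphi\le2\sqrt{m+1}\,\|h\|^2 .
\]
So $A=4\sqrt{m+1}$ suffices.

(ii) An isotropic log-concave density satisfies $\varphi(v)\ge e^{-Cd}\sup\varphi$ for $|v|\le1/9$ \cite[Theorem 5.14]{LV}. For such $v$ and $0\le s\le1/(2d)$, put $x_s=(1-s)x+sv$. Log-concavity gives $\varphi(x_s)\ge\varphi(x)^{1-s}\varphi(v)^s\ge e^{-C}\varphi(x)$. Also $(1-s)^{-d}\le2$. So the density of $x_s$ is at most $C\varphi$, and $\E\,p(x_s)^2\le C\|p\|^2$.

The map $s\mapsto p(x_s)$ is an $L^2$-valued polynomial of degree at most $m$. Markov's inequality for its derivative at $s=0$ gives $\|(v-x)^\top\nabla p\|\le Cm^2d\|p\|$. Subtracting the case $v=0$ and summing over a basis, we get $\|\nabla p\|\le Cm^2d^{3/2}\|p\|$.

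For the slab $|u^\top x-t|\le r$, choose $v=\pm u/9$ with $|u^\top v-t|\ge1/9$. By the Legendre expansion, $p(x)^2$ is at most $(m+1)^2$ times the average of $p(x_s)^2$ over $s$. If $x$ is in the slab, then $|u^\top x_s-t-s(u^\top v-t)|\le r$. For a fixed value of $x_s$, this confines $s$ to an interval of length at most $18r$. The density bound and Fubini's theorem show that the slab carries at most $Cm^2dr\|p\|^2$. So $A=Cm^2d^{3/2}$ suffices.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BK} A. Bakshi and P. K. Kothari, \emph{List-decodable subspace recovery: dimension independent error in polynomial time}, SODA, 2021; arXiv:2002.05139.
\bibitem{BKRTV} A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan, \emph{Efficient certificates of anti-concentration beyond Gaussians}, FOCS, 2024; arXiv:2405.15084.
\bibitem{CGKMS} P. Chandra, A. Garg, N. Kayal, K. Mittal and T. Sinha, \emph{Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning}, ITCS, 2024; arXiv:2311.07284.
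\bibitem{CLS} S. Chen, J. Li and Z. Song, \emph{Learning mixtures of linear regressions in subexponential time via Fourier moments}, STOC, 2020.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart, \emph{Robust estimators in high dimensions without the computational intractability}, FOCS, 2016.
\bibitem{DK} I. Diakonikolas and D. M. Kane, \emph{Small covers for near-zero sets of polynomials and learning latent variable models}, FOCS, 2020.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart, \emph{List-decodable robust mean estimation and learning mixtures of spherical Gaussians}, STOC, 2018.
\bibitem{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen, \emph{Estimation of algebraic sets: extending PCA beyond linearity}, arXiv:2508.01976.
\bibitem{IK} M. Ivkov and P. K. Kothari, \emph{List-decodable covariance estimation}, STOC, 2022; arXiv:2206.10942.
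\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007).
\bibitem{MYDF} Y. Ma, A. Y. Yang, H. Derksen and R. Fossum, \emph{Estimation of subspace arrangements with applications in modeling and segmenting mixed data}, SIAM Rev., 50 (2008).
\bibitem{OW} M. L. Overton and R. S. Womersley, \emph{On the sum of the largest eigenvalues of a symmetric matrix}, SIAM J. Matrix Anal. Appl., 13 (1992).
\bibitem{Sampson} P. D. Sampson, \emph{Fitting conic sections to ``very scattered'' data}, Comput. Graphics Image Process., 18 (1982).
\bibitem{SEC} M. Soltanolkotabi, E. Elhamifar and E. J. Cand\`es, \emph{Robust subspace clustering}, Ann. Statist., 42 (2014).
\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant, \emph{Resilience: a criterion for learning in the presence of arbitrary outliers}, ITCS, 2018.
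\bibitem{Taubin} G. Taubin, \emph{Distance approximations for rasterizing implicit curves}, ACM Trans. Graphics, 13 (1994).
\bibitem{TV} M. C. Tsakiris and R. Vidal, \emph{Filtrated algebraic subspace clustering}, SIAM J. Imaging Sci., 10 (2017); arXiv:1506.06289.
\bibitem{UM} K. Usevich and I. Markovsky, \emph{Adjusted least squares fitting of algebraic hypersurfaces}, arXiv:1412.2291.
\bibitem{VMS} R. Vidal, Y. Ma and S. Sastry, \emph{Generalized principal component analysis (GPCA)}, IEEE Trans. Pattern Anal. Mach. Intell., 27 (2005).
\bibitem{WX} Y.-X. Wang and H. Xu, \emph{Noisy sparse subspace clustering}, J. Mach. Learn. Res., 17 (2016).
\bibitem{YCS} X. Yi, C. Caramanis and S. Sanghavi, \emph{Alternating minimization for mixed linear regression}, ICML, 2014.
\end{thebibliography}

\end{document}
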